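# Coverage without burn-in in linear off-policy evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear off-policy evaluation (OPE) under realizability alone, Amortila et al. (2026) proved that LSTDQ satisfies
$$
\text{Evaluation error}\lesssim \frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi\log(1/\delta)}{n}}+o(n^{-1/2})\qquad\text{for } n\ge n_0,
$$
where $C^\pi_\phi$ is their feature-dynamics coverage. The burn-in $n_0$ and the remainder depend on the dimension $d$ and on the smallest singular value of the LSTDQ matrix $A$, neither of which is controlled by coverage.

We construct a confidence interval whose length is at most a constant times $\frac{V_{\max}}{1-\gamma}\sqrt{C^\pi_\phi(d_n+\log(1/\delta))/n}$ for **every** $n$, under the same assumptions. The **unresolved dimension** $d_n$ is a soft count of the small singular values of $A$. It never exceeds $d$, and it is at most $\log(1/\delta)$ by the time the earlier theorem applies. We prove lower bounds for both terms that make up $d_n$, one matching up to constants and the other up to logarithms. In particular, for $\gamma\ge1/2$ we determine the minimax error under bounded coverage, up to absolute constants, at every sample size.

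## 1 Introduction

A *coverage parameter* should tell us, before any data are collected, how many samples are needed to evaluate a policy. When the value function is linear in known features and nothing else is assumed, Amortila et al. (2026) identified such a parameter, $C^\pi_\phi$. Their main result (Theorem 1 there) is that, with probability $1-\delta$, the LSTDQ estimate obeys
$$
|\widehat J-J(\pi)|\lesssim \frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi\log(1/\delta)}{n}}+O(n^{-3/4})
\quad\text{once}\quad n\gtrsim n_0:=\frac{B^4\log(d/\delta)}{\sigma_{\min}(A)^2}. \tag{1}
$$
Here $B$ bounds the feature norms. The expressions for $n_0$ and the remainder are those of their proof, and the remainder hides powers of $d$ and $1/\sigma_{\min}(A)$. The leading term is dimension-free, but the sample complexity remains open for three reasons.

1. **The burn-in is unbounded.** One small singular value makes $n_0$ arbitrarily large, even when $d=2$ and $C^\pi_\phi\le3$.
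2. **The alternatives have other costs.** Their Theorem 2 uses an empirical coverage parameter, which can be infinite while $C^\pi_\phi$ is small. Their Theorem 4 uses $C^\pi_\phi$, but has a burn-in and a factor $\lambda_{\min}(\Sigma)^{-1/2}$, where $\Sigma$ is the feature covariance. Both pay $\sqrt d$ at every sample size.
3. **Matching lower bounds are missing.** It is unclear whether a better estimator could avoid both $d$ and $\sigma_{\min}(A)$.

In this paper we replace (1) by a single bound with no burn-in and no unspecified remainder (Theorem 1). It interpolates between a bound free of $d$ and a bound free of all spectral quantities. We then show that no estimator can be free of both (Theorem 2). Our estimator can be taken to be LSTDQ clipped to a data-dependent interval, and we show that some such modification is necessary (Proposition 1).

## 2 Preliminaries

**Markov decision process.** Let $(\mathcal S,\mathcal A,P,R,\gamma,\mu_0)$ be a finite discounted MDP with rewards in $[0,R_{\max}]$, and write $V=V_{\max}=R_{\max}/(1-\gamma)$. The target policy $\pi$ has action-value function $Q^\pi\in[0,V]$ and return $J(\pi)=\mathbb E_{s\sim\mu_0,a\sim\pi}[Q^\pi(s,a)]$.

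**Linear OPE.** We observe $n$ i.i.d. tuples $(s,a,r,s',a')$ with $(s,a)\sim\mu^D$, $r\sim R(s,a)$, $s'\sim P(\cdot|s,a)$ and $a'\sim\pi(\cdot|s')$. The learner knows $\gamma,R_{\max},\mu_0,\pi$ and a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. It does not know $P$, $R$ or $\mu^D$.

**Assumption 1 (Realizability and boundedness).** $Q^\pi=\phi^\top\theta^\star$ for some $\theta^\star\in\mathbb R^d$, and $\|\phi(s,a)\|\le B$ for all $(s,a)$.

Hence $J(\pi)=\phi_0^\top\theta^\star$, where $\phi_0=\mathbb E_{s\sim\mu_0,a\sim\pi}[\phi(s,a)]$.

**Mathematical notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. We fix $\delta\in(0,1/8]$ and set $L=\log(1/\delta)$. Both $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean. We write $\|v\|_M^2=v^\top Mv$ and $\|\theta\|_\phi=\max_{s,a}|\phi(s,a)^\top\theta|$. Singular values are listed in *increasing* order, $\sigma_1\le\dots\le\sigma_d$, with $\sigma_{d+1}=\infty$.

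### 2.1 LSTDQ and feature-dynamics coverage

In instrumental-variable (IV) notation (Bradtke and Barto, 1996), set
$$
Z=\phi(s,a),\qquad X=\phi(s,a)-\gamma\phi(s',a'),\qquad \varepsilon=r-X^\top\theta^\star .
$$
Given $(s,a)$, the noise $\varepsilon$ is centered. It lies in an interval of length $V$, because $r+\gamma Q^\pi(s',a')\in[0,V]$. Let $\Sigma=\mathbb E[ZZ^\top]$, $A=\mathbb E[ZX^\top]$ and $b=\mathbb E[Zr]$. Then $A\theta^\star=b$, and LSTDQ solves the empirical version of this equation.

**Assumption 2 (Invertibility).** Neither $\Sigma$ nor $A$ is singular.

The feature-dynamics coverage is
$$
C^\pi_\phi=(1-\gamma)^2W^2,\qquad\text{where}\quad W=\|w^\star\|_\Sigma,\quad w^\star=A^{-\top}\phi_0 .
$$

## 3 Related Works

**Linear OPE.** The closest work is Amortila et al. (2026), which sharpens the return-estimation bounds implied by Perdomo et al. (2023). Duan and Wang (2020) obtained dimension-free leading terms under stronger structure. Li and Jiang (2026) give a dimension-free, data-dependent bound for finite-horizon problems and general function classes. Its population version retains dimension-dependent higher-order terms.

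**Confidence sets and IV estimation.** Inverting moment tests goes back to Anderson and Rubin (1949). Jiang and Huang (2020) and Zanette and Wainwright (2022) build OPE intervals by optimizing over a bounded value class, and our construction follows their approach. The self-normalized tests of the latter are the nearest to ours. They use bounded test functions and a radius set by metric entropy. We also borrow sample splitting for instruments (Angrist and Krueger, 1995), and blocking and truncation from robust mean estimation (Lugosi and Mendelson, 2019).

Xia et al. (2024) bound linear functionals of the IV estimate, with a remainder involving the inverse empirical matrix. Bennett et al. (2022) obtain asymptotic normality under a source condition on the functional. Bias correction reduces the effect of dimension under further tail and conditioning assumptions (Lin et al., 2024; Chang and Kuchibhotla, 2026). We make no such assumptions.

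**Lower bounds.** Ma et al. (2021) show that an unknown behavior policy has a dimension-dependent cost in bandits. Foster et al. (2022) prove hardness under concentrability using randomly planted structure. We also plant structure, but must keep $C^\pi_\phi$ bounded. Our constructions use polynomial secret sharing (Shamir, 1979) and the XOR lemma for total variation (Sahai and Vadhan, 2003).

## 4 Finite-sample Analysis

**Special case: testing every instrument.** For any candidate $\theta$ and any matrix $\widehat A$, write $\Delta=\theta-\theta^\star$. Then
$$
\phi_0^\top\Delta=w^{\star\top}\widehat A\Delta-e^\top\Delta,\qquad e:=(\widehat A-A)^\top w^\star. \tag{2}
$$
Suppose we keep only candidates whose residuals are nearly uncorrelated with every instrument $w^\top Z$. This bounds the first term by about $VW\sqrt{d/n}$. The second term has the same order if we also require $\theta$ to lie in
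$$
\Theta=\{\theta:\ 0\le\phi(s,a)^\top\theta\le V\ \text{ for all }(s,a)\},
$$
a known set that contains $\theta^\star$. Neither step inverts a matrix. However, coverage controls only the second moment of $w^{\star\top}Z$, so a few samples may be very large in this unknown direction. We therefore repeat the tests on several subsamples, one of which omits the outliers.

**Extending to fewer instruments.** To avoid paying for all $d$ directions, we use half of the data to estimate $A$. If only $k$ singular values are small, this estimate places $w^\star$ near a known $(k+1)$-dimensional subspace and $\Delta$ near a known $k$-dimensional one. On the other half, both terms of (2) then cost $k$ in place of $d$.

**The interval.** Let $m=\lceil\log_2(8/\delta)\rceil$ and $N=\lfloor n/2\rfloor$. If $N<m$, set $\widehat\Theta=\Theta$. Otherwise proceed as follows.

1. Form two halves $h\in\{0,1\}$ of the data, each indexed by $[N]$. Split $[N]$ into $m$ blocks whose sizes differ by at most one. Let $\mathcal G$ consist of all unions of at least $m/2$ blocks. For $G\in\mathcal G$, let $\widehat A_{h,G},\widehat b_{h,G},\widehat\Sigma_{h,G}$ be the empirical moments over the indices $G$ in half $h$.

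2. Take a singular value decomposition $\widehat A_{0,G}=\sum_j\widehat\sigma_ju_jv_j^\top$. For $0\le k\le d$, define
$$
\mathcal W_{G,k}=\operatorname{span}\{(\widehat A_{0,G}^\top)^\dagger\phi_0,\ u_1,\dots,u_k\},\qquad
\Lambda_{G,k}=(k+m)\widehat\Sigma_{1,G}+B^2P^\perp_{G,k},
$$
where $P^\perp_{G,k}$ projects onto the orthogonal complement of $\mathcal W_{G,k}$.

3. Let $\widehat\Theta$ be the set of $\theta\in\Theta$ such that, for all $G\in\mathcal G$, $0\le k\le d$ and $w\in\mathbb R^d$,
$$
\|\widehat b_{0,G}-\widehat A_{0,G}\theta\|\le3VB\sqrt{m/|G|}, \tag{3}
$$
$$
|w^\top(\widehat b_{1,G}-\widehat A_{1,G}\theta)|\le3V\|w\|_{\Lambda_{G,k}}/\sqrt{|G|}. \tag{4}
$$

Output $I=[\inf_{\widehat\Theta}\phi_0^\top\theta,\ \sup_{\widehat\Theta}\phi_0^\top\theta]\subseteq[0,V]$, or $I=\{0\}$ if $\widehat\Theta$ is empty. The procedure needs no knowledge of $C^\pi_\phi$ or of the spectrum of $A$.

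**Theorem 1 (Population coverage bound without burn-in).** *Under Assumptions 1 and 2, for every $n\ge1$, with probability at least $1-\delta$, we have $J(\pi)\in I$ and*
$$
|I|\lesssim\frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi\,(d_n+L)}{n}},
\qquad\text{where}\quad
d_n:=\min_{0\le k\le d}\Big\{k+\frac{B^4L}{n\,\sigma_{k+1}(A)^2}\Big\}.
$$
*The guarantee $J(\pi)\in I$ needs only Assumption 1.*

The same bound holds for the error of any point of $I$, such as the LSTDQ estimate clipped to $I$. The proof is in Appendix A.

For the converse, let $\mathfrak M(C,d,k,t)$ be the class of instances that satisfy Assumptions 1 and 2, have dimension at most $d$ and coverage $C^\pi_\phi\le C$, and have at most $k$ singular values of $A$ below $tB^2$. Define
$$
\mathcal E(x)=V_{\max}\min\Big\{1,\ \frac1{1-\gamma}\sqrt{\frac{Cx}{n}}\Big\}.
$$

**Theorem 2 (Lower bound).** *Let $\gamma\in[1/2,1)$, $C\ge1$, $n,d\ge1$, $0\le k\le d$ and $0<t\le(1-\gamma)/(16\sqrt C)$. Put $D=\min\{d,1/(nt^2)\}$. For every estimator $\widehat J$ there is an instance in $\mathfrak M(C,d,k,t)$ on which, with probability greater than $\delta$,*
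$$
|\widehat J-J(\pi)|\gtrsim\mathcal E(k+L)+\frac{\mathcal E(D)}{\log^2(2+D)}.
$$

**Tightness.** On this class, Theorem 1 gives error at most a constant times
$$
\mathcal E(k+L)+\mathcal E\big(\min\{d,L/(nt^2)\}\big).
$$
The first term matches Theorem 2 up to constants. The second matches up to a factor $\sqrt L\log^2(2+D)$. For $k=d$ the class has no spectral restriction, and the bounds agree.

**Corollary 1 (Minimax rate).** *For $\gamma\in[1/2,1)$, $C\ge1$ and all $n,d\ge1$, the smallest error that can be guaranteed with probability $1-\delta$ over instances of dimension at most $d$ with $C^\pi_\phi\le C$ is*
$$
\asymp V_{\max}\min\Big\{1,\ \frac1{1-\gamma}\sqrt{\frac{C\,(d+\log(1/\delta))}{n}}\Big\}.
$$

## 5 Understanding the Unresolved Dimension

Like $C^\pi_\phi$, the quantity $d_n$ is unchanged when $\phi$ and $B$ are multiplied by a positive scalar.

**Warm-up: one-hot features.** Suppose the features indicate cells with data probabilities $p_1\le\dots\le p_d$. Then $A=\operatorname{diag}(p)(\mathrm{Id}-\gamma\bar P)$ for a stochastic matrix $\bar P$. Since $\|(\mathrm{Id}-\gamma\bar P)^{-1}\|_{\rm op}\le\sqrt d/(1-\gamma)$, for every $k<d$ we get
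$$
d_n\le k+\frac{dL}{n(1-\gamma)^2p_{k+1}^2}.
$$
Each of the $k$ rarest cells costs one unit of dimension, however rare it is. By contrast, (1) says nothing until the rarest cell is well sampled.

### 5.1 Recovering the earlier guarantees

Taking $k=0$ gives, for all $n$,
$$
|I|\lesssim\frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi L}{n}}\Big(1+\frac{B^2}{\sigma_{\min}(A)\sqrt n}\Big).
$$
The second-order term is $O(1/n)$ and has no explicit dependence on $d$. It is absorbed once $n\ge B^4/\sigma_{\min}(A)^2$, which is smaller than $n_0$ by a factor $\log(d/\delta)$.

This threshold has the right order. Fix $C\ge1$, $\gamma\ge1/2$ and $\delta$. If $n$, $d$ and $1/(nt^2)$ all diverge, Theorem 2 rules out the dimension-free rate on $\mathfrak M(C,d,0,t)$. To see this, apply it with $\min\{d,n\}$ in place of $d$.

Taking $k=d$ gives the bound of Theorem 2 of Amortila et al. (2026) with *population* coverage in place of empirical coverage. It also removes the burn-in, $\lambda_{\min}(\Sigma)$, the parameter norm and the $\log n$ factor from their Theorem 4. By their Propositions 4 and 5, both choices of $k$ also apply to aggregated concentrability and to linear coverage under Bellman completeness.

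### 5.2 Why LSTDQ must be modified

Call an estimator *local* if it accesses the features only through $\phi_0$, $B$ and the feature vectors in the sample. LSTDQ and linear fitted Q-evaluation are local, with or without ridge regularization.

**Proposition 1.** *For every $n$, every $\gamma\in[0,1)$ and every local estimator, there is an instance satisfying Assumptions 1 and 2, with $d=2$ and $C^\pi_\phi\le3$, on which the error is at least $V_{\max}/2$ with probability at least $3/8$.*

Thus no sharper analysis of LSTDQ itself could yield Theorem 1. Our procedure escapes this obstruction through $\Theta$, which involves the features of unvisited states.

### 5.3 Computation

Each endpoint of $I$ is the value of a convex program over $\Theta$ with $O(d/\delta)$ second-order cone constraints. For a large state space, this requires a separation oracle for $\Theta$. If a bound $\|\theta^\star\|\le B_\Theta$ is known, the ball of that radius can replace $\Theta$. The program is then explicit, and the same proof applies with $\max\{V,2BB_\Theta\}$ in place of $V$.

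## 6 Conclusion and Discussion

Feature-dynamics coverage controls the evaluation error at every sample size, and the dimension that accompanies it counts only the directions the data have not yet resolved. In the worst case all $d$ directions count, and Corollary 1 gives the resulting rate.

Some gaps remain. The spectral term is settled only up to logarithms. Our lower bounds assume $\gamma\ge1/2$, and the constant-factor bound in $k$ uses the fact that $\mu^D$ is unknown. We also do not know whether Theorem 1 can be attained with a number of constraints polynomial in $d$ and $\log(1/\delta)$.

## Appendix A: Proofs of Section 4

The standard results (T1)–(T4) used below are stated in Appendix C.

### A.1 Proof of Theorem 1

Write $f=w^{\star\top}Z$, so that $\mathbb Ef^2=W^2$ and $\mathbb E[fX]=\phi_0$. If $W=0$, then $\phi_0=0$ and there is nothing to prove. Note that $m\asymp L$.

Every $\theta\in\Theta$ has $\|\Delta\|_\phi\le V$, and hence $|X^\top\Delta|\le2V$. Thus $|\phi_0^\top\Delta|=|\mathbb E[fX^\top\Delta]|\le2VW$, which proves the theorem when $N<m$.

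From now on $N\ge m$. Then $|\mathcal G|\le2^m$, and $|G|\ge N/4\ge n/12$ for all $G\in\mathcal G$. Set $e_{h,G}=(\widehat A_{h,G}-A)^\top w^\star$. We use two lemmas, proved afterwards.

**Lemma 1.** *Under Assumption 1, $\theta^\star\in\widehat\Theta$ with probability at least $1-2^{-m}$.*

**Lemma 2.** *Fix $h$, $G$, a subspace $\mathcal V$ of dimension $q$, and $\varrho\ge0$. Let*
$$
\mathcal U=\{\Delta:\ \|\Delta\|_\phi\le V,\ \operatorname{dist}(\Delta,\mathcal V)\le\varrho V/B\}.
$$
*With probability at least $1-4^{-m}$, the following implication holds:*
$$
\|w^\star\|^2_{\widehat\Sigma_{h,G}}\le32W^2\quad\Longrightarrow\quad\sup_{\Delta\in\mathcal U}|e_{h,G}^\top\Delta|\lesssim\frac{VW}{\sqrt n}\big(\sqrt{q+m}+\varrho\big).
$$

Let $k$ attain the minimum defining $d_n$. Put $\sigma=\sigma_{k+1}(A)$ and $\rho=B^2\sqrt{m/n}/\sigma$, so that $k+\rho^2\asymp d_n$.

**Step 1: a subsample without outliers.** Call a block of size $\ell$ bad if the sum of $f^2$ over its $2\ell$ samples, from both halves, exceeds $32\ell W^2$. By Markov's inequality, each block is bad with probability at most $1/16$, independently of the others. So more than half are bad with probability at most $2^m16^{-m/2}=2^{-m}$. Otherwise the union $G^\star$ of the good blocks lies in $\mathcal G$, and
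$$
\|w^\star\|^2_{\widehat\Sigma_{h,G^\star}}\le32W^2\qquad(h=0,1).
$$

**Step 2: counting small empirical singular values.** Since $\|ZX^\top\|_F\le2B^2$, we have $\mathbb E\|\widehat A_{0,G}-A\|_F\le2B^2/\sqrt{|G|}$. The bounded-differences inequality and a union bound show that, with probability at least $1-2^{-m}$,
$$
\|\widehat A_{0,G}-A\|_F\le c_1B^2\sqrt{m/n}\qquad\text{for all }G\in\mathcal G,
$$
where $c_1$ is absolute. By (T3), at most $4c_1^2\rho^2$ indices $j>k$ have $\widehat\sigma_j<\sigma/2$. Define the deterministic integer $k'=\min\{d,\ k+\lfloor4c_1^2\rho^2\rfloor\}$. Then, for every $G$,
$$
\widehat\sigma_j\ge\sigma/2\qquad\text{for all }j>k'. \tag{5}
$$

**Step 3: the remaining events.** Apply Lemma 2 twice for each $G\in\mathcal G$.

- Take $h=0$, $\mathcal V=\{0\}$ and $\varrho=1$. Then $\mathcal U$ is the Euclidean ball of radius $V/B$. With Step 1, this gives $\|e_{0,G^\star}\|\lesssim BW\sqrt{m/n}$.
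- Condition on half 0. Take $h=1$, $\varrho=42\rho$ and $\mathcal V=\mathcal V_G:=\operatorname{span}\{v_1,\dots,v_{k'}\}$, using the right singular vectors of $\widehat A_{0,G}$.

After the union bound over $G$, each application fails with probability at most $2^{-m}$. Including Lemma 1 and Steps 1 and 2, the total failure probability is at most $5\cdot2^{-m}\le\delta$. We now work on the complementary event and drop the subscript $G^\star$.

**Step 4: localization.** Let $\theta\in\widehat\Theta$ and $\Delta=\theta-\theta^\star$. If $k'=d$, both distances below are zero. Otherwise let $\widehat w=(\widehat A_0^\top)^\dagger\phi_0$. Since $\widehat A_0^\top w^\star=\phi_0+e_0$, for $j>k'$ we have
$$
u_j^\top(w^\star-\widehat w)=\frac{v_j^\top e_0}{\widehat\sigma_j},\qquad v_j^\top\Delta=\frac{u_j^\top\widehat A_0\Delta}{\widehat\sigma_j}.
$$
Both $\theta$ and $\theta^\star$ satisfy (3), so $\|\widehat A_0\Delta\|\le6VB\sqrt{12m/n}$. Now (5) gives
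$$
\operatorname{dist}(w^\star,\mathcal W_{k'})\le\frac{2\|e_0\|}{\sigma}\lesssim\frac{\rho W}{B},\qquad
\operatorname{dist}(\Delta,\mathcal V_{G^\star})\le\frac{2\|\widehat A_0\Delta\|}{\sigma}\le\frac{42\rho V}{B}.
$$

**Step 5: conclusion.** Both $\theta$ and $\theta^\star$ satisfy (4) with index $k'$ and $w=w^\star$. Step 1 and the first distance bound yield
$$
|w^{\star\top}\widehat A_1\Delta|\le\frac{6V\|w^\star\|_{\Lambda_{k'}}}{\sqrt{|G^\star|}}\lesssim\frac{VW}{\sqrt n}\big(\sqrt{k'+m}+\rho\big).
$$
The second distance bound places $\Delta$ in the set $\mathcal U$ of the second application of Lemma 2. So $|e_1^\top\Delta|$ satisfies the same estimate. By (2),
$$
|\phi_0^\top\Delta|\lesssim VW\sqrt{\frac{k+\rho^2+m}{n}}\qquad\text{for all }\theta\in\widehat\Theta.
$$
Substituting $W=\sqrt{C^\pi_\phi}/(1-\gamma)$ proves the theorem. ∎

Both lemmas rest on one inequality. Let $Y$ be a matrix and $\mathcal V$ a subspace, and let $\Pi$ be an orthogonal projection whose range contains $Y\mathcal V$. Since $(\mathrm{Id}-\Pi)Y$ vanishes on $\mathcal V$, all vectors $\epsilon$ and $x$ satisfy
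$$
|\epsilon^\top Yx|\le\|\Pi\epsilon\|\,\|Yx\|+\|Y^\top(\mathrm{Id}-\Pi)\epsilon\|\operatorname{dist}(x,\mathcal V). \tag{6}
$$

**Proof of Lemma 1.** Realizability gives $\theta^\star\in\Theta$. Fix $G$ and $k$, and let $q=k+m$. Condition on half 0 and on the pairs $(s_i,a_i)$ of half 1. Let $Y$ have rows $Z_i^\top$, $i\in G$, from half 1, and let $\varepsilon$ be the corresponding noise vector.

Let $\Pi$ project onto the span of $Y\mathcal W_{G,k}$ and the left singular vectors of $Y$ for its $q$ largest singular values (all of them, if there are fewer). Then $\operatorname{rank}\Pi\le2q$ and $\|Y^\top(\mathrm{Id}-\Pi)\|_{\rm op}^2\le\|Y\|_F^2/q$. By (T1) with $y=2q$, with probability at least $1-2e^{-2q}$,
$$
\|\Pi\varepsilon\|^2\le\tfrac{V^2}{4}\cdot10q,\qquad\|Y^\top(\mathrm{Id}-\Pi)\varepsilon\|^2\le\tfrac{V^2}{4}\cdot8\|Y\|_F^2.
$$
Also $\|Yw\|^2=|G|\,\|w\|^2_{\widehat\Sigma_{1,G}}$ and $\|Y\|_F^2\le|G|B^2$. By (6) and Cauchy–Schwarz, for all $w$,
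$$
|w^\top(\widehat b_{1,G}-\widehat A_{1,G}\theta^\star)|=\frac{|\varepsilon^\top Yw|}{|G|}\le\frac{3V\|w\|_{\Lambda_{G,k}}}{\sqrt{2|G|}},
$$
which implies (4).

The same argument on half 0, with the subspace $\{0\}$ and $q=m$, implies (3), because $m\widehat\Sigma_{0,G}+B^2\mathrm{Id}\preceq2mB^2\mathrm{Id}$. Since $m\ge6$, the total failure probability is at most
$$
2^m\cdot2e^{-2m}\Big(1+\sum_{k\ge0}e^{-2k}\Big)\le5(2/e^2)^m\le2^{-m}.\qquad∎
$$

**Proof of Lemma 2.** Let $\tau=W\sqrt{n/m}$ and $\bar f=f\mathbf 1\{|f|\le\tau\}$. Define
$$
S=\sup_{\Delta\in\mathcal U}\Big|\sum_{i\in G}\big(\bar f_iX_i^\top\Delta-\mathbb E[\bar fX^\top\Delta]\big)\Big|.
$$
We have $|f-\bar f|\le f^2/\tau$, and $|X^\top\Delta|\le2V$ on $\mathcal U$. So whenever the hypothesis of the implication holds,
$$
\sup_{\mathcal U}|e_{h,G}^\top\Delta|\le\frac S{|G|}+\frac{66VW^2}{\tau}.
$$

Let $Y$ have rows $\bar f_iX_i^\top$, and put $F^2=\sum_{i\in G}\bar f_i^2$. Then $\|Y\Delta\|\le2VF$ on $\mathcal U$, $\|Y\|_F\le2BF$ and $\mathbb EF\le W\sqrt n$. Let $\epsilon$ be a vector of independent signs, and let $\Pi$ project onto $Y\mathcal V$. Then $\mathbb E_\epsilon\|\Pi\epsilon\|\le\sqrt q$ and $\mathbb E_\epsilon\|Y^\top(\mathrm{Id}-\Pi)\epsilon\|\le\|Y\|_F$. Symmetrization and (6) give
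$$
\mathbb ES\le2\,\mathbb E\sup_{\mathcal U}|\epsilon^\top Y\Delta|\le4VW\sqrt n\,(\sqrt q+\varrho).
$$
The variables $\bar fX^\top\Delta$ are bounded by $2V\tau$ and have second moment at most $4V^2W^2$. By (T2), with probability at least $1-4^{-m}$,
$$
S\lesssim\mathbb ES+VW\sqrt{nm}+V\tau m.
$$
Substituting $\tau$ and using $|G|\ge n/12$ finishes the proof. ∎

### A.2 Proof of Theorem 2

Rescale rewards so that $V=1$ and $R_{\max}=1-\gamma$. Set $\bar W=\sqrt C/(1-\gamma)\ge2$, so the coverage constraint reads $W\le\bar W$.

All our instances have one action. Every state outside the support of $\mu^D$ is absorbing, with reward $(1-\gamma)\phi(s)^\top\theta^\star$. Realizability then follows from two facts, which we check in each case: $\phi^\top\theta^\star\in[0,1]$ everywhere, and $\mathbb E[r-X^\top\theta^\star\mid s]=0$ on the support. Within each construction, all instances share their states, features and initial state.

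Since $\mathcal E(k+L)\le\mathcal E(k)+\mathcal E(L)$, it suffices to prove three separate lower bounds.

#### Part 1: the bound $\mathcal E(L)$

Let $a_0=1/\bar W\le1-\gamma$ and $a_1=a_0+\frac14\min\{a_0,\sqrt{L/n}\}$. For $a\in\{a_0,a_1\}$, the data and the initial distribution sit on one state with scalar feature $1/4$ and reward $a_0/4$. Its successor has feature $0$ with probability $(1+a)/2$, and feature $1/(2\gamma)$ otherwise.

Then $\mathbb EX=a/4$, so $\theta^\star=a_0/a\in(0,1]$ gives realizability. Moreover $B=1$, $A=a/16\ge t$ and $W=1/a\le\bar W$. The two returns differ by
$$
\frac{a_1-a_0}{4a_1}\ge\frac{\mathcal E(L)}{20}.
$$
The KL divergence between the data laws is at most $n(a_1-a_0)^2/(1-a_0^2)\le L/12$. By (T4), the error is at least $\mathcal E(L)/40$ with probability at least $\delta^{1/12}/4>\delta$.

#### Part 2: the bound $\mathcal E(k)$

For $k\le3$ this follows from Part 1, so let $q=k-3\ge1$. We hide the informative instrument behind a random polynomial with $q$ coefficients.

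**Construction.** Write $\mathbb R^k=\operatorname{span}\{\mathbf e_0,\mathbf e_1,\mathbf e_2\}\oplus\mathbb R^q$. For $x\in[8q^2]$, let $g_x=(1,x,\dots,x^{q-1})\in\mathbb R^q$. Put
$$
p=\min\{\tfrac13,\tfrac q{4n}\},\qquad\lambda=\tfrac1{15}\min\{1,\bar W\sqrt p\}\gtrsim\mathcal E(k).
$$
Instances are indexed by a sign $\zeta$ and a vector $v\in\mathbb R^q$, and have $\theta^\star=\mathbf e_0+\zeta\mathbf e_1$. The initial state lies outside the support and has feature $\lambda(\mathbf e_0+\mathbf e_1)$. Hence $J(\pi)=\lambda(1+\zeta)$. The data are generated as follows.

| State | Mass | Feature | Reward | Successor |
|---|---|---|---|---|
| $s_\top$ | $1/3$ | $\mathbf e_0$ | $1-\gamma$ | itself |
| $s_\bot$ | $1/3-p$ | $0$ | $0$ | itself |
| $s_\circ$ | $1/3$ | $\frac14(\mathbf e_0+\mathbf e_1)$ | $0$ | a state with feature $\frac1\gamma\big(\frac14(\mathbf e_0+\mathbf e_1)-\mathbf e_2\big)$ |
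| $(x,y)$ | $p$ in total | $\frac14\mathbf e_0+y\mathbf e_2+g_x$ | $0$ | state $(\alpha,\beta)$, with feature $\frac1\gamma\big(\frac14\mathbf e_0+\frac18(\beta\mathbf e_0-\alpha\mathbf e_1)\big)$ |

In the last row, $x$ and the signs $\alpha,\beta$ are independent and uniform, and
$$
y=g_x^\top v+U,\qquad U=(\alpha+\zeta\beta)/2.
$$
The transition law from $(x,y)$ is the conditional law of $(\alpha,\beta)$ given $U$. We call these *masked* samples. The vector $v$ will range over a finite set, and the state space includes every $(x,y)$ that arises.

**Realizability.** Since $\gamma\ge1/2$, all values $\phi^\top\theta^\star$ lie in $[0,1]$. The Bellman equation is immediate in the first three rows. In the last row,
$$
X=g_x+y\mathbf e_2+\tfrac18(\alpha\mathbf e_1-\beta\mathbf e_0),\qquad X^\top\theta^\star=(\zeta\alpha-\beta)/8.
$$
This vanishes when $U=\pm1$ and is symmetric given $U=0$, so its conditional mean is zero.

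**Invertibility and coverage.** Extend $U$ and $g_x$ by zero to the other data states. On the support of $\mu^D$, the functions $U$, $\mathbf 1_{s_\circ}$ and $\mathbf 1_{s_\top}$ are linear in $\phi$. Indeed, $U=y-g_x^\top v$, and $\mathbf 1_{s_\circ}$ is four times the $\mathbf e_1$-coordinate. The first coordinate of $g_x$ indicates the masked states, so $\mathbf 1_{s_\top}$ is obtained from the $\mathbf e_0$-coordinate by subtraction. Direct calculation gives
$$
\mathbb E[\mathbf 1_{s_\top}X]=\tfrac{1-\gamma}3\mathbf e_0,\qquad
\mathbb E[\mathbf 1_{s_\circ}X]=\tfrac13\mathbf e_2,\qquad
\mathbb E[UX]=\tfrac p2\mathbf e_2+\tfrac p{16}(\mathbf e_1-\zeta\mathbf e_0).
$$
So the range of $A^\top$ contains $\mathbf e_0,\mathbf e_1,\mathbf e_2$. Modulo their span, $\mathbb E[(u^\top g_x)X]=\mathbb E[g_xg_x^\top]u$, and $\mathbb E[g_xg_x^\top]$ is positive definite on $\mathbb R^q$. Thus $A$ is invertible. So is $\Sigma$, because $\Sigma w=0$ implies $A^\top w=0$.

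The three identities above also show that
$$
w^{\star\top}Z=\lambda\Big(\frac{16}pU-24\cdot\mathbf 1_{s_\circ}+\frac{3(1+\zeta)}{1-\gamma}\mathbf 1_{s_\top}\Big).
$$
Using $p\le1/3$ and $C\ge1$, we obtain
$$
W^2\le\lambda^2\Big(\frac{128}p+192+\frac{12}{(1-\gamma)^2}\Big)\le\lambda^2\Big(\frac{192}p+12\bar W^2\Big)\le\bar W^2.
$$
The dimension is $k$, so the instance belongs to $\mathfrak M(C,d,k,t)$.

**Indistinguishability.** For each choice of at most $q$ distinct points $x_i$ and signs $\beta_i$, polynomial interpolation gives a vector $u$ with $g_{x_i}^\top u=\beta_i$ for all $i$. Collect one such vector per choice in a finite set $\mathcal F$. Under either value of $\zeta$, draw
$$
v=\sum_{u\in\mathcal F}N_uu,\qquad N_u\text{ i.i.d. uniform on }[8].
$$
For every $u\in\mathcal F$, the laws of $v$ and $v+u$ are within total variation $1/8$.

Condition on the table row of each sample and on all the $(x_i,\alpha_i,\beta_i)$. Their joint law does not depend on $(\zeta,v)$. There are more than $q$ masked samples with probability at most $np/q\le1/4$. If there are at most $q$, two of them share a label $x$ with probability at most $1/16$.

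Outside these two events, the only remaining data are
$$
y_i=g_{x_i}^\top v+\alpha_i/2+\zeta\beta_i/2.
$$
They coincide under $(+1,v)$ and $(-1,v+u)$, where $u\in\mathcal F$ interpolates the observed $\beta_i$. The two mixtures are therefore within total variation $\frac14+\frac1{16}+\frac18<\frac12$. By (T4), the error is at least $\lambda$ with probability at least $1/4$.

#### Part 3: the bound $\mathcal E(D)/\log^2(2+D)$

Let $D'=\min\{D,n/\bar W^2\}$, so that $\mathcal E(D)=\bar W\sqrt{D'/n}$. If $D'$ is below an absolute constant, Part 1 suffices. Otherwise set
$$
H=\lceil\log_2(4D')\rceil,\qquad q=\Big\lfloor\frac{D'}{1152H^3}\Big\rfloor\ge1,\qquad K=2qH,\qquad\eta=\frac14\sqrt{\frac Kn}.
$$
Then $K\asymp D'/H^2$, $K\le D'/(24H)^2\le d$ and $\eta\le1/\bar W\le1-\gamma$. We build $q$ chains whose values depend on products of weakly observed signs.

**Construction.** The data distribution is uniform on $K$ states $(j,l,x)$, with $j\in[q]$, $l\in[H]$ and $x\in\{\pm1\}$. Their features are the basis vectors $\mathbf e_{j,l,x}$. Given signs $\xi_{jl}$ for $l<H$, set
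$$
\theta^\star_{j,l,x}=\frac14+\frac x{16}\prod_{l\le l'<H}\xi_{jl'}.
$$
Each data state moves to a state outside the support with feature $(\mathbf e_{j,l,x}-X)/\gamma$, where $X$ is as follows.

- If $l=H$, then $X=\eta\mathbf e_{j,H,x}$ and the reward is $\eta(\frac14+\frac x{16})\le1-\gamma$.
- If $l<H$, the reward is zero. We draw a sign $y$ with mean $\eta x\xi_{jl}$ and set
$$
X=\eta\,\mathbf e_{j,l,x}-\frac{\eta+y}2\,\mathbf e_{j,l+1,+1}-\frac{\eta-y}2\,\mathbf e_{j,l+1,-1}.
$$

Successors are labeled only by the current state and $y$. The initial state lies outside the support and has feature
$$
\phi_0=\frac\lambda q\sum_j\mathbf e_{j,1,+1},\qquad\lambda=\frac{\bar W\eta}{2H}\le1.
$$

**Membership in the class.** For $l<H$, the conditional mean of $X$ is $\eta(\mathbf e_{j,l,x}-\mathbf e_{j,l+1,x\xi_{jl}})$, which is orthogonal to $\theta^\star$. For $l=H$, $X^\top\theta^\star$ equals the reward. Successors have values in $[0,7/(16\gamma)]\subseteq[0,1]$, and every feature has squared norm at most $3/(2\gamma^2)\le6=:B^2$.

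We have $\Sigma=\mathrm{Id}/K$ and $A=\frac\eta K(\mathrm{Id}-T)$, where $T$ is a partial permutation matrix with $T^H=0$. Hence $\|A^{-1}\|_{\rm op}\le KH/\eta$, and
$$
\frac{\sigma_1(A)}{B^2}\ge\frac1{24H\sqrt{Kn}}\ge\frac1{\sqrt{D'n}}\ge t.
$$
The vector $w^\star=\frac K\eta\sum_{i=0}^{H-1}(T^\top)^i\phi_0$ has $K/2$ nonzero entries, each equal to $2H\lambda/\eta=\bar W$. Thus $W\le\bar W$.

**Indistinguishability.** Under hypothesis $\zeta\in\{\pm1\}$, draw the signs of each chain independently and uniformly, subject to their product being $\zeta$. Then $J(\pi)=\lambda(\frac14+\frac\zeta{16})$.

Condition on the sampled states, and let $N_{jl}$ count visits to $(j,l,\pm1)$. The products $xy$ seen there are i.i.d. signs with mean $\eta\xi_{jl}$. Call their joint law $\nu_{jl}^{\xi_{jl}}$. Comparing each law with fair signs, Pinsker's inequality gives
$$
\operatorname{TV}(\nu^+_{jl},\nu^-_{jl})\le\eta\sqrt{2N_{jl}}.
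$$
The two mixture laws for chain $j$ differ by $2\bigotimes_{l<H}\frac12(\nu^+_{jl}-\nu^-_{jl})$. Their total variation is therefore $\prod_{l<H}\operatorname{TV}(\nu^+_{jl},\nu^-_{jl})$.

The chains are conditionally independent, and the multinomial counts satisfy $\mathbb E\prod_{l<H}N_{jl}\le(2n/K)^{H-1}$. By subadditivity and Jensen's inequality, the full data laws are within total variation
$$
q\big(2\eta\sqrt{n/K}\big)^{H-1}=q\,2^{-(H-1)}\le\tfrac12.
$$
By (T4), with probability at least $1/4$ the error is at least $\lambda/16\asymp\mathcal E(D)/H^2$. Since $H\lesssim\log(2+D)$, the proof is complete. ∎

Corollary 1 follows by combining Theorem 2 at $k=d$ with Theorem 1, using $d_n\le d$ and $|I|\le V$.

## Appendix B: Proofs of Section 5

**Proof of Proposition 1.** Normalize $V=1$ and let $p=1/(4n)$. For $c\in\{0,1\}$, let $\theta^\star=\mathbf e_0+c\,\mathbf e_1$. Use three absorbing states, each with reward $(1-\gamma)\phi^\top\theta^\star$:

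- a state with feature $\mathbf e_0$ and data mass $1-p$;
- a state with feature $(\mathbf e_1-c\,\mathbf e_0)/\sqrt p$ and data mass $p$;
- the initial state, with feature $\mathbf e_1$.

Their values are $1$, $0$ and $c$. Both instances have $\phi_0=\mathbf e_1$ and admit $B=\sqrt{2/p}$. The matrix $A=(1-\gamma)\Sigma$ is invertible, and
$$
C^\pi_\phi=\phi_0^\top\Sigma^{-1}\phi_0=\frac{c^2}{1-p}+1\le3.
$$
With probability at least $3/4$, the second state is never sampled. A local estimator then receives identical input in the two instances, whose returns are $0$ and $1$. On one of them, its error is at least $1/2$ with probability at least $3/8$. ∎

## Appendix C: Technical Tools

**(T1) Quadratic forms** (Hsu et al., 2012, with Hoeffding's lemma). Let $\epsilon$ have independent centered coordinates, each lying in an interval of length $V$. For any fixed matrix $M$ and $y>0$, with probability at least $1-e^{-y}$,
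$$
\|M\epsilon\|^2\le\tfrac{V^2}4\big(2\|M\|_F^2+3y\|M\|_{\rm op}^2\big).
$$

**(T2) Talagrand's inequality** (Bousquet, 2002). Let $O_1,\dots,O_N$ be i.i.d., and let $\mathcal H$ be a separable class of functions with $|g|\le M$ and $\mathbb Eg^2\le v$ for all $g\in\mathcal H$. Put $S=\sup_{g\in\mathcal H}|\sum_i(g(O_i)-\mathbb Eg)|$. With probability at least $1-e^{-y}$,
$$
S\lesssim\mathbb ES+\sqrt{Nvy}+My.
$$

**(T3) Singular value perturbation** (Mirsky, 1960). For $d\times d$ matrices $A$ and $A'$,
$$
\sum_{j=1}^d\big(\sigma_j(A)-\sigma_j(A')\big)^2\le\|A-A'\|_F^2.
$$

**(T4) Two-point testing** (Tsybakov, 2009, Chapter 2). Suppose $J(\pi)$ is constant under each of two priors, and the two values differ by $2\epsilon$. Let $\mathbb P_0,\mathbb P_1$ be the resulting mixture laws of the data. Then every estimator errs by at least $\epsilon$ on some instance with probability at least
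$$
\tfrac12\big(1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\big)\ge\tfrac14e^{-\operatorname{KL}(\mathbb P_1\|\mathbb P_0)}.
$$
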